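# A short complexity proof for a full-Newton step interior-point method for linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the complexity theorem of Darvay, Papp and Takács for the full-Newton step interior-point method generated by $\varphi(t)=t-\sqrt t$. The arithmetic mean of the new primal and dual vectors, after scaling, is a Newton iterate for the scalar equation $t^2-t=0$. This observation yields strict feasibility at once, together with one two-sided inequality that controls both the duality gap and the proximity measure. For the original parameters and the strictly feasible starting point $x^0=s^0=e$ we recover the iteration bound $O(\sqrt n\log\frac n\epsilon)$. The proof covers every starting point admitted by the original algorithm with its default threshold $\frac12$, and every positive update parameter $\theta\le\min\{\frac1{10},\frac1{2\sqrt n}\}$, including the original value $\frac1{27\sqrt n}$.

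**Keywords** Linear optimization · Interior-point method · Full-Newton step · Algebraically equivalent transformation · Polynomial complexity

**Mathematics Subject Classification** 90C05 · 90C51

## 1 Introduction

The modern theory of interior-point methods (IPMs) for linear optimization (LO) goes back to Karmarkar [6]. Methods that take only full-Newton steps are treated in detail by Roos, Terlaky and Vial [9].

Darvay [1] obtained new search directions by applying a function $\varphi$ to both sides of the centering equation before linearizing it, and he analysed the choice $\varphi(t)=\sqrt t$. Darvay, Papp and Takács [4] studied $\varphi(t)=t-\sqrt t$. Their main result [4, Theorem 5.7] states that the corresponding algorithm, started from $x^0=s^0=e$ with update parameter $\theta=\frac1{27\sqrt n}$ and threshold $\tau=\frac12$, needs $O(\sqrt n\log\frac n\epsilon)$ iterations.

The same function was later used in an infeasible method by Kheirfam [7], and in corrector-predictor methods for LO [2] and for linear complementarity problems (LCPs) [3]. Illés, Rigó and Török [5] gave a unified analysis for $P_*(\kappa)$-LCPs and a class of transformations containing $t-\sqrt t$. Lee and Yun [8] recently extended that analysis to infeasible methods.

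The proof in [4] has six lemmas. Positivity of the new iterate is obtained by a continuity argument in the step length. The new proximity is then bounded by a multiple of the norm of the centering residual, and several auxiliary functions are examined to estimate the multiplier. The unified theory also relies on the continuity argument and on the norm of the residual; see [8, Lemmas 4.1 and 4.2].

Our proof uses neither of them. We write the scaled new iterates as $w+q$ and $w-q$, where $w\ge e$ and $\|q\|<1$, so their positivity is evident. Multiplying them gives a lower and an upper bound on each complementarity product. The lower bound handles the products below the target and the upper bound handles those above it. Once the Newton system is set up, no differentiation is needed, and the final numerical check is $\frac1{16}+\frac5{27}<\frac14$. The argument is specific to LO and to this function $\varphi$, and it depends on no result of the cited papers.

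Several ingredients are known. The scaling and the vector $q$ are those of [1, 4], up to a factor of two. Our product formula extends the identity $x_+s_+=\mu(e-q^2)$, which Darvay [1] obtained for the square root function. Both halves of inequality (5.1) below occur in the proofs of [4, Lemmas 5.3 and 5.4], where the upper half serves only for the duality gap. The factorization in Lemma 5.2 also occurs in [4], and a bound of this type is one of the conditions defining the class in [5]. What appears to be new is the derivation of feasibility and (5.1) from the scalar Newton step, and the separate use of the two halves of (5.1) to bound the proximity.

Sections 2–4 recall the problem, the directions and the algorithm. Section 5 contains the proof. Section 6 compares the estimates with those of [4], and Section 7 concludes.

Products, quotients, powers and univariate functions of vectors are taken componentwise, as are inequalities between vectors. We write $e$ for the vector of $n$ ones, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{diag}(x)$ for the diagonal matrix with diagonal $x$.

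## 2 The LO problem

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the primal-dual pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{D}$$

A triple $(x,y,s)$ is *strictly feasible* if it satisfies these constraints with $x>0$ and $s>0$. Its duality gap is $c^Tx-b^Ty=x^Ts$. We assume that such a triple is given. The self-dual embedding [9, 10] is the usual way to arrange this, with $x=s=e$.

The central path consists of the strictly feasible triples that satisfy

$$xs=\mu e\tag{2.1}$$

for some $\mu>0$.

## 3 Search directions

Fix a strictly feasible triple $(x,y,s)$ and $\mu>0$, and suppose that

$$v=\sqrt{\frac{xs}{\mu}}>\frac e2 .$$

Following [4], replace (2.1) by $\varphi(\frac{xs}\mu)=\varphi(e)$, where $\varphi(t)=t-\sqrt t$ for $t>\frac14$. Since $\varphi(e)-\varphi(v^2)=v-v^2$ and $\varphi'(v^2)=\frac{2v-e}{2v}$, the Newton system is

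$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad \frac{2v-e}{2v}\cdot\frac{s\Delta x+x\Delta s}{\mu}=v-v^2.\tag{3.1}$$

Put

$$d_x=\frac{v\Delta x}{x},\qquad d_s=\frac{v\Delta s}{s},\qquad \bar A=\frac1\mu A\operatorname{diag}\Big(\frac xv\Big),\qquad f(t)=\frac{t-t^2}{2t-1}\quad\Big(t>\frac12\Big).$$

Then $s\Delta x+x\Delta s=\mu v(d_x+d_s)$, and (3.1) becomes

$$\bar Ad_x=0,\qquad \bar A^T\Delta y+d_s=0,\qquad d_x+d_s=2f(v).\tag{3.2}$$

Thus $d_x$ and $d_s$ are the orthogonal projections of $2f(v)$ onto the null space and the row space of $\bar A$, respectively. In particular, $d_x^Td_s=0$. As $\bar A$ has rank $m$, system (3.1) has exactly one solution.

## 4 The primal-dual algorithm

The proximity measure of [4] is

$$\delta=\delta(x,s;\mu)=\|f(v)\|.$$

We work with the vectors

$$p=\frac{d_x+d_s}2=f(v),\qquad q=\frac{d_x-d_s}2,$$

which are $p_v/2$ and $q_v/2$ in the notation of [4]. The orthogonality of $d_x$ and $d_s$ gives

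$$\|p\|=\|q\|=\delta.\tag{4.1}$$

Figure 1 states the algorithm of [4] with its default threshold $\tau=\frac12$.

> **Input:** an accuracy $\epsilon>0$; an update parameter $0<\theta<1$ (default $\theta=\frac1{27\sqrt n}$); a strictly feasible triple $(x^0,y^0,s^0)$ such that $\sqrt{x^0s^0/\mu^0}>\frac e2$ and $\delta(x^0,s^0;\mu^0)<\frac12$, where $\mu^0=(x^0)^Ts^0/n$.
>
> **begin**
> &emsp;$(x,y,s):=(x^0,y^0,s^0)$; $\ \mu:=\mu^0$;
> &emsp;**while** $x^Ts>\epsilon$ **do begin**
> &emsp;&emsp;solve (3.1);
> &emsp;&emsp;$(x,y,s):=(x+\Delta x,\ y+\Delta y,\ s+\Delta s)$;
> &emsp;&emsp;$\mu:=(1-\theta)\mu$;
> &emsp;**end**
> **end.**

**Fig. 1** The algorithm of Darvay, Papp and Takács

## 5 Convergence analysis

We keep the assumptions of Section 3: the triple $(x,y,s)$ is strictly feasible, $\mu>0$ and $v>\frac e2$. Let $x_+=x+\Delta x$, $y_+=y+\Delta y$ and $s_+=s+\Delta s$. The first lemma contains all that we need to know about the Newton step.

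**Lemma 5.1** *If $\delta<1$, then $(x_+,y_+,s_+)$ is strictly feasible and*

$$e-q^2\ \le\ \frac{x_+s_+}{\mu}\ \le\ e+2p^2-q^2.\tag{5.1}$$

*In particular, $x_+^Ts_+\le\mu(n+\delta^2)$.*

*Proof* Let $w=v+p$. This is the result of one Newton step for $t^2-t=0$ from each component of $v$. From $(2v-e)p=v-v^2$ we get

$$w=e+\frac{(v-e)^2}{2v-e}\ge e,\qquad w^2-w=(v^2-v)+(2v-e)p+p^2=p^2 .$$

Hence

$$e\le w^2=e+2p^2-(w-e)^2\le e+2p^2.\tag{5.2}$$

Since $d_x=p+q$ and $d_s=p-q$, we have

$$x_+=\frac xv\,(w+q),\qquad s_+=\frac sv\,(w-q).$$

Both vectors are positive, because $|q_i|\le\delta<1\le w_i$ for every $i$. The equality constraints are preserved by (3.1). Multiplying the two vectors gives $x_+s_+=\mu(w^2-q^2)$, so (5.1) follows from (5.2). Summing the components of its upper bound and using (4.1) gives the last claim. □

Next we bound $f$ on each side of the point $t=1$.

**Lemma 5.2** *If $t\ge\frac1{\sqrt2}$, then*

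$$|f(t)|\le\max\Big\{1-t^2,\ \frac{t^2-1}2\Big\}.$$

*Proof* Write

$$f(t)=(1-t^2)\cdot\frac{t}{t+(2t^2-1)}.$$

The fraction lies in $(0,1]$, since $2t^2-1\ge0$. For $t\ge1$ it is at most $\frac12$, since then $2t^2-1\ge t$. □

Together, these lemmas bound the proximity after a whole iteration, including the update of $\mu$.

**Lemma 5.3** *Let $\delta\le\frac1{\sqrt2}$, $0\le\theta<1$, $\mu_+=(1-\theta)\mu$ and $v_\sharp=\sqrt{x_+s_+/\mu_+}$. Then $v_\sharp>\frac e2$ and*

$$\delta(x_+,s_+;\mu_+)^2\le\delta^4+\frac{4\delta^4+4\theta\delta^2+n\theta^2}{4(1-\theta)^2}.\tag{5.3}$$

*If moreover $\delta<\frac12$ and $\theta\le\min\{\frac1{10},\frac1{2\sqrt n}\}$, then $\delta(x_+,s_+;\mu_+)<\frac12$.*

*Proof* By (5.1) we have $e-q^2\le v_\sharp^2\le\frac{e+2p^2}{1-\theta}$, that is,

$$e-v_\sharp^2\le q^2,\qquad \frac{v_\sharp^2-e}{2}\le\frac{2p^2+\theta e}{2(1-\theta)}.$$

The first inequality and $q_i^2\le\delta^2\le\frac12$ give $v_\sharp\ge\frac e{\sqrt2}>\frac e2$. Lemma 5.2 therefore applies to every component of $v_\sharp$ and yields

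$$f(v_\sharp)^2\le q^4+\frac{(2p^2+\theta e)^2}{4(1-\theta)^2}.$$

By (4.1), $\sum_ip_i^2=\delta^2$, and both $\sum_ip_i^4$ and $\sum_iq_i^4$ are at most $\delta^4$. Summing the components thus proves (5.3). Under the additional assumptions, the right-hand side of (5.3) is less than

$$\frac1{16}+\frac{\frac14+\frac1{10}+\frac14}{4\left(\frac9{10}\right)^2}=\frac1{16}+\frac5{27}<\frac14 .\qquad\square$$

It remains to count the iterations. Let $(x^k,y^k,s^k)$ and $\mu^k=(1-\theta)^k\mu^0$ be the values after $k$ executions of the loop body in Fig. 1, with the stopping test disregarded. We assume $\epsilon<(x^0)^Ts^0$, since otherwise the algorithm stops immediately. As usual, the $O$-notation refers to small $\epsilon$, say $\epsilon\le n/2$.

**Theorem 5.4** *Let $0<\theta\le\min\{\frac1{10},\frac1{2\sqrt n}\}$, let the starting point satisfy the conditions of Fig. 1, and let $0<\epsilon<(x^0)^Ts^0$. Then all iterates are well defined and strictly feasible, with $\sqrt{x^ks^k/\mu^k}>\frac e2$ and $\delta(x^k,s^k;\mu^k)<\frac12$. Furthermore, $(x^k)^Ts^k<\epsilon$ for every*

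$$k\ge K:=1+\left\lceil\frac1\theta\log\frac{\mu^0\left(n+\frac14\right)}{\epsilon}\right\rceil,$$

*so the algorithm stops after at most $K$ iterations. In particular, for $x^0=s^0=e$ and $\theta=\frac1{27\sqrt n}$, the number of iterations is at most*

$$1+\left\lceil27\sqrt n\,\log\frac{n+\frac14}{\epsilon}\right\rceil=O\Big(\sqrt n\log\frac n\epsilon\Big).$$

*Proof* The first assertion follows by induction from Lemmas 5.1 and 5.3. The $k$-th step uses the parameter $\mu^{k-1}$, so for $k\ge1$ Lemma 5.1 gives

$$(x^k)^Ts^k<(1-\theta)^{k-1}\mu^0\Big(n+\frac14\Big)\le\exp\big(-\theta(k-1)\big)\,\mu^0\Big(n+\frac14\Big).$$

The last expression is at most $\epsilon$ when $k\ge K$. Finally, $x^0=s^0=e$ gives $\mu^0=1$, $v=e$ and $\delta=0$, and the value $\theta=\frac1{27\sqrt n}$ is admissible for every $n\ge1$. □

## 6 Comparison with the original analysis

Taking $\theta=0$ in (5.3) gives local quadratic convergence, so this property needs no separate proof. Table 1 lists the estimates of the two analyses. Both assume a strictly feasible point with $v>\frac e2$.

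**Table 1** Estimates for one iteration

| | Analysis in [4] | Section 5 |
|---|---|---|
| Full step strictly feasible | if $\delta<1$ | if $\delta<1$ |
| Bound on $x_+^Ts_+$, for $\delta<1$ | $\mu(n+\delta^2)$ | $\mu(n+\delta^2)$ |
| Bound on $\delta(x_+,s_+;\mu)$ | $\frac{9-3\sqrt3}2\,\delta^2$, if $\delta<\frac12$ | $\sqrt2\,\delta^2$, if $\delta\le\frac1{\sqrt2}$ |
| Condition $\delta<\frac12$ preserved | $\theta=\frac1{27\sqrt n}$, $n\ge4$ | $\theta\le\min\{\frac1{10},\frac1{2\sqrt n}\}$, $n\ge1$ |

For $n\ge25$ one may take $\theta=\frac1{2\sqrt n}$, the value used in [1] for the square root function. The factor $27$ in Theorem 5.4 then becomes $2$.

Two details of the formulation deserve comment. First, the loop in Fig. 1, as in [4], can exit before iteration $K$ with $x^Ts$ exactly equal to $\epsilon$. If the test is written as $x^Ts\ge\epsilon$, then the output always satisfies $x^Ts<\epsilon$, and Theorem 5.4 gives the same bound $K$.

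Second, the explicit bound in [4, Lemma 5.6] is $K-1$. The additional iteration cannot be omitted in general, because $\mu$ is updated after the step. Indeed, for $x^0=s^0=e$ the first step is zero, so $(x^1)^Ts^1=n$. Take $n\ge46$, $\theta=\frac1{27\sqrt n}$ and $\epsilon=(n+\frac14)\exp(-\theta)$. Then $K-1=1$, while $\theta>\frac1{4n}$ implies $\epsilon<n$. This correction does not affect the order of the bound in [4, Theorem 5.7].

## 7 Conclusion

We gave a self-contained proof of the complexity theorem of Darvay, Papp and Takács, with the same algorithm, proximity measure and neighbourhood. The relations $w\ge e$ and $w^2-w=p^2$ for the scalar Newton iterate give strict feasibility and inequality (5.1). The gap estimate, quadratic convergence and the invariance of the neighbourhood all follow from that inequality and one elementary bound on $f$. The same argument admits every positive update parameter up to $\min\{\frac1{10},\frac1{2\sqrt n}\}$.
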